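# Graph Feedback Bandits on Similar Arms: The Minimax Regret and Its Leading Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic bandits in which pulling an arm reveals the rewards of all arms whose means are within $\epsilon$ of its own. Qi, Guo, Zhu and Zhang (2025) proved a regret lower bound of order $\sqrt T$ for this model, and an upper bound of order $\sqrt T\log T$ for fixed $\epsilon$. We determine the minimax regret up to universal constants for every horizon $T$, every number of arms $K\le T$ and every $\epsilon\in(0,1]$. We also determine its leading constant whenever $K\min\{1,T\epsilon^2\}\to\infty$. For example, if $T\epsilon^2\ge1$ and $K\to\infty$, the minimax regret is

$$(1+o(1))\left(\sqrt{\frac{T\log K}{2}}+\frac{\log^2\min\{K,1/\epsilon\}}{4\epsilon}\right).$$

One algorithm attains these bounds without knowing $\epsilon$ or the graph. We then turn to the ballooning setting with i.i.d. means, where not knowing the graph does have a price. There the minimax regret without the graph is $\Theta(\sqrt{T\log T}+\sqrt{T/\epsilon})$ for all $\epsilon\ge(\log T)^6/T$.

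## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly chooses an arm and tries to earn nearly as much as the best arm. Often one choice is informative about others: the response to a recommended item, for instance, says something about comparable items. Qi et al. (2025) model this with a feedback graph that joins two arms exactly when their means differ by less than $\epsilon$.

Their main result is a pair of bounds. Every policy has worst-case regret at least $\sqrt T/80$ when $T>1/(4\epsilon^2)$. Their algorithm Double-UCB has regret

$$O\big(\sqrt T\log T+\epsilon^{-1}\log(2\gamma(G))\log T\big),$$

where $\gamma(G)$ is the domination number of the graph. These bounds leave open how the regret depends on $K$, whether a term in $1/\epsilon$ is necessary, and how the model turns into an ordinary bandit as $\epsilon\to0$. We answer all three questions. Our contributions are the following.

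1. We prove a lower bound for all $(K,T,\epsilon)$ (Theorem 1). It holds for Bernoulli rewards, even if the learner is given $\epsilon$ and the graph.
2. We give an algorithm, Split-UCB, whose only inputs are $K$ and $T$. It matches the lower bound up to a universal constant, and up to a factor $1+o(1)$ as $K\min\{1,T\epsilon^2\}\to\infty$ (Theorem 2 and Corollary 1).
3. In the ballooning setting with fixed $\epsilon$ and means in $[0,1]$, Qi et al. obtain regret $O(\sqrt T\log^{3/2}T)$ with the graph. We obtain the optimal rate $\sqrt{T\log T}$ without it. We also show that, for small $\epsilon$, not knowing the graph costs order $\sqrt{T/\epsilon}$ (Theorems 3 and 4).

Table 1 summarizes the results. There, $L=\log\big(e+\min\{K,1/\epsilon\}\min\{1,T\epsilon^2\}\big)$.

**Table 1: Minimax regret.**

| Setting | Range | Order | Asymptotically exact when |
|---|---|---|---|
| Stationary | $T\epsilon^2\le1/K$ | $\sqrt{KT}$ | – |
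| Stationary | $1/K<T\epsilon^2<1$ | $L^2/(4\epsilon)$ | $KT\epsilon^2\to\infty$ |
| Stationary | $T\epsilon^2\ge1$ | $\sqrt{(T\log K)/2}+L^2/(4\epsilon)$ | $K\to\infty$ |
| Ballooning, with graph | $\epsilon\ge(\log T)^{5/2}/\sqrt T$ | $\sqrt{T\log T}$ | – |
| Ballooning, without graph | $\epsilon\ge(\log T)^6/T$ | $\sqrt{T\log T}+\sqrt{T/\epsilon}$ | – |

## 2 Related Works

Feedback graphs go back to Mannor and Shamir (2011). For stochastic rewards, Cohen et al. (2016) and Lykouris et al. (2020) obtained regret $\tilde O(\sqrt{\alpha T})$, where $\alpha$ is the independence number. Eldowa et al. (2023) proved the bound $O(\sqrt{\alpha T(1+\log(K/\alpha))})$, and Chen et al. (2023) found the minimax order for disjoint unions of cliques. In our model $\alpha\le1+1/\epsilon$. These general bounds therefore have the right order when $\epsilon$ is constant and the graph is available, but they lose polynomial factors for small $\epsilon$. At $K=T$ and $\epsilon=T^{-1/2}$ they give $\tilde O(T^{3/4})$, whereas we show that the minimax regret is $(\frac1{16}+o(1))\sqrt T\log^2T$.

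The closest work is Qi et al. (2025), which extends an earlier version (arXiv:2405.11171). From it we take the two-level design, which first chooses an arm of an independent dominating set and then plays in its neighborhood. We also take the use of lower confidence bounds for arriving arms. Xu et al. (2018) studied the same graphs as side information without side observations, and used their unit interval structure to narrow down the best arm.

Our index descends from MOSS (Audibert and Bubeck, 2009). Its data-dependent confidence level is a variant of those of Lattimore (2016, 2018). The single-arm change of measure in our lower bound, and the use of a near-optimal arm as a reference in the upper bound, also follow ideas in Lattimore (2016). Inside a neighborhood we use exponential weights, whose full-information regret $\sqrt{(T\log K)/2}$ is classical (Cesa-Bianchi and Lugosi, 2006).

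Ballooning bandits were introduced by Ghalme et al. (2021). Zheng et al. (2026) study arriving arms without side observations, under conditions on the arrivals and the gaps.

## 3 Problem Formulation

### 3.1 Graph Feedback with Similar Arms

Let $2\le K\le T$ and $\epsilon\in(0,1]$. The reward vectors $X_1,\dots,X_T\in\mathbb R^K$ are i.i.d. Arm $i$ has mean $\mu(i)\in[0,1]$ and is $\frac12$-subGaussian:
$$\mathbb E e^{\lambda(X_t(i)-\mu(i))}\le e^{\lambda^2/8}\quad\text{for all }\lambda\in\mathbb R.$$
This includes all rewards in $[0,1]$. The coordinates of $X_t$ may be dependent.

Let $N_i=\{j:|\mu(i)-\mu(j)|<\epsilon\}$. Pulling $i_t$ reveals the pairs $(j,X_t(j))$ for $j\in N_{i_t}$. Fix an optimal arm $i^*$ and put $\Delta_i=\mu(i^*)-\mu(i)$. The regret of a policy is $R_T(\pi)=\mathbb E\sum_{t\le T}\Delta_{i_t}$. The minimax regret $R^*(K,T,\epsilon)$ is the infimum over policies of the supremum of $R_T(\pi)$ over instances.

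### 3.2 The Ballooning Setting

A new arm $a_t$ becomes available at the start of each round $t$. As in Assumption 1 of Qi et al. (2025), the means are drawn independently from a distribution $\mathcal P$, which we take to be supported on $[0,1]$. Given the means, rewards are as above, and a pull reveals the available neighbors. The regret is $\mathbb E\sum_t(\mu(i_t^*)-\mu(i_t))$, where $i_t^*$ is a best arm among $a_1,\dots,a_t$. The expectation includes the draw of the means.

### 3.3 Notations

The letters $c,C$ denote positive universal constants that may change from line to line, and $\log_+x=\max\{0,\log x\}$. Put

$$q=\max\Big\{1,\frac1{T\epsilon^2}\Big\},\qquad m_0=\min\Big\{K,\frac1\epsilon\Big\},\qquad L=\log\Big(e+\frac{m_0}q\Big),\qquad A=\sqrt T+\frac L\epsilon,$$

$$\Psi=\begin{cases}\sqrt{KT}, & T\epsilon^2\le1/K\quad\text{(regime I)},\\[2pt] L^2/(4\epsilon), & 1/K<T\epsilon^2<1\quad\text{(regime II)},\\[2pt] \sqrt{(T\log K)/2}+L^2/(4\epsilon), & T\epsilon^2\ge1\quad\text{(regime III)}.\end{cases}$$

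A statement "as $K/q\to\infty$" holds along every sequence of triples $(K,T,\epsilon)$ with this property. Since $K\le T$,

$$m_0/q=\min\{KT\epsilon^2,T\epsilon\}\ge\sqrt{K/q}\qquad\text{in regime II}.\tag{1}$$

## 4 Stationary Environments

We begin with the structure of the graph. A neighborhood need not be a clique, but one missing edge is enough to reduce it to two cliques.

**Proposition 1.**

(i) An independent set $\mathcal I$ has at most $1+m_0$ elements. If $z\in\mathcal I$ and $i^*\in N_z$, then $z$ has the largest mean in $\mathcal I$.

(ii) Let $x,y\in N_z$ be nonadjacent, with $\mu(x)<\mu(y)$. Then $N_z\setminus N_x$ and $N_z\setminus N_y$ are disjoint cliques containing $y$ and $x$, respectively. The first contains every best arm of $N_z$.

*Proof.* (i) The means in $\mathcal I$ are at least $\epsilon$ apart. An element above $z$ would have mean at least $\mu(z)+\epsilon>\mu(i^*)$.

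(ii) We have $\mu(x)\le\mu(y)-\epsilon<\mu(z)<\mu(x)+\epsilon\le\mu(y)$. Hence the two sets consist of the arms with means in $[\mu(x)+\epsilon,\mu(z)+\epsilon)$ and in $(\mu(z)-\epsilon,\mu(y)-\epsilon]$, respectively. These intervals are disjoint and shorter than $\epsilon$. ∎

We call $x,y$ *witnesses*, and the two cliques the upper and lower *halves* of $N_z$. A learner who has pulled $z$, $x$ and $y$ knows both halves, though not which one is upper.

### 4.1 Lower Bounds

**Theorem 1.** Let $R$ be the worst-case regret of a policy over instances with independent Bernoulli rewards. The policy may know $\epsilon$ and the graph. Then $R\ge c\Psi$. Moreover, $R\ge(1-o(1))\Psi$ as $K/q\to\infty$.

*Proof.* We use instances $v_1,\dots,v_n$ made of two parts.

- The *cluster* consists of arms $1,\dots,n$. In $v_i$, arm $i$ has mean $\frac12+\Delta$ and the others have mean $\frac12$, where $0\le\Delta<\epsilon$.
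- The *ladder* consists of the other $K-n$ arms and may be empty. Their means are $\frac12-d_k$. The numbers $d_k$ are at least $\epsilon$ apart and lie in $[\epsilon/\gamma,w]$, where $\gamma\in(0,1]$ and $w\le\frac18$.

The graph is always the cluster clique together with isolated ladder arms. Write $T_k$ for the number of pulls of arm $k$. The regret on $v_i$ equals

$$\Delta\,\mathbb E_i[T-T_i]+\sum_{k\in\text{ladder}}d_k\,\mathbb E_i[T_k].\tag{2}$$

Fix a ladder arm $k$, and obtain $v'$ from $v_i$ by raising its mean to $\frac12+\Delta+\gamma d_k$. The arm is now optimal by a margin $\gamma d_k\ge\epsilon$, so it remains isolated and the graph is unchanged. Its mean has moved by at most $(1+2\gamma)d_k$ and stays within $2w$ of $\frac12$. By Markov's inequality,

$$\mathbb P_{v_i}(T_k>T/2)+\mathbb P_{v'}(T_k\le T/2)\le\frac{4R}{\gamma Td_k}.$$

Fact 2 in Appendix A then gives

$$d_k\,\mathbb E_i[T_k]\ge\frac{1-16w^2}{2(1+2\gamma)^2d_k}\log\frac{\gamma Td_k}{8R}.\tag{3}$$

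*Step 1: three crude bounds.* The mean vectors $(1,0,\dots,0)$ and $(0,1,\dots,1)$ have the same graph, so the first round alone gives $R\ge\frac12$.

Next take an empty ladder and $\Delta=\frac1{100}\min\{\epsilon,\sqrt{(\log K)/T}\}$. Lemma 5(a), with $f_i=T_i/T$, gives

$$R\ge\tfrac1{300}\min\{T\epsilon,\sqrt{T\log K}\}.\tag{4}$$

Finally, we claim that

$$R\ge c/\delta,\qquad\text{where }\delta=\max\{\epsilon,(KT)^{-1/2}\}.\tag{5}$$

If $\delta>\frac1{16}$, this follows from $R\ge\frac12$. Otherwise take $m=\min\{K-1,\lfloor1/(16\delta)\rfloor\}$ ladder arms with $d_k=(m+k)\delta$ for $1\le k\le m$. Let $\Delta=0$, $\gamma=1$ and $w=\frac18$. If $R\le m\delta T/(8e)$, then summing (3) gives $R\ge1/(48\delta)$. If not, (5) follows from $m\delta T\ge\min\{K\delta T/2,T/32\}\ge1/(32\delta)$.

*Step 2: a long ladder.* Suppose that $L\to\infty$ and $R\le L^3/\epsilon$. Take $\gamma=w=1/L$, and $d_k=k\epsilon$ for the integers

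$$k_0:=\lceil8qL^4\rceil\le k\le k_1:=\lfloor m_0/L\rfloor.$$

For large $L$ this is a valid ladder with at most $K/2$ arms, and $\log(k_1/k_0)=L-O(\log L)$. Since $T\epsilon^2\ge1/q$, the logarithm in (3) is at least $\log(k/k_0)$. Hence, for every $i$ and every $\Delta\in[0,\epsilon)$,

$$\sum_kd_k\,\mathbb E_i[T_k]\ge\frac{1-o(1)}{2\epsilon}\sum_{k=k_0}^{k_1}\frac{\log(k/k_0)}k=(1-o(1))\frac{L^2}{4\epsilon}.\tag{6}$$

Thus, whether or not $R\le L^3/\epsilon$,

$$R\ge(1-o(1))L^2/(4\epsilon)\qquad\text{as }L\to\infty.\tag{7}$$

*Step 3: the order.* Regime I follows from (5). We have $R\ge c/\epsilon$ by (5) in regime II and by (4) in regime III. Using this for bounded $L$, and (7) for large $L$, gives $R\ge cL^2/\epsilon$ in both regimes.

It remains to show $R\ge c\sqrt{T\log K}$ in regime III. If $T\epsilon^2>\log K$, this is (4). If $T\epsilon^2\le\log K$, then $1/\epsilon\ge\sqrt{K/\log K}\ge K^{1/4}$. Therefore

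$$L\ge\tfrac14\log K,\qquad\sqrt{T\log K}\le(\log K)/\epsilon\le4L/\epsilon,\tag{8}$$

and the bound $R\ge cL^2/\epsilon$ suffices.

*Step 4: the constant.* Let $K/q\to\infty$. By passing to subsequences, we may treat the following cases separately.

In regime II, and in regime III with $T\epsilon^2\le\log K$, (1) and (8) show that $L\to\infty$ and $\Psi\sim L^2/(4\epsilon)$. So (7) applies.

Otherwise we are in regime III with $T\epsilon^2>\log K$. Fix $\rho\in(0,1)$ and let $\Delta^2=(1-\rho)\log(K/2)/(2T)$, so that $\Delta<\epsilon$. Whenever $n\ge K/2$, Lemma 5(b) shows that the first term of (2), averaged over $i$, is $(1-o(1))T\Delta$. If $L$ is bounded, then $L^2/\epsilon=o(T\Delta)$. If $L\to\infty$ and $R>L^3/\epsilon$, then $L^2/\epsilon=o(R)$. In these two cases use an empty ladder. In the remaining case use the ladder of Step 2 and add (6). Each case gives

$$R\ge(1-o(1))\big(T\Delta+L^2/(4\epsilon)\big).$$

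Letting $\rho\to0$ finishes the proof. ∎

### 4.2 Split-UCB

The algorithm uses the following **index rule** to choose among several options. Each selection returns one sample of the selected option. The rule first selects every option once. After that, if option $k$ has $n_k$ samples with average $\bar\nu_{k,n_k}$, it selects a maximizer of

$$\bar\nu_{k,n_k}+b\Big(n_k,\sum_j\sqrt{n_j}\Big),$$

where

$$b(n,s)=\sqrt{\frac1{2n}\,\ell\Big(\log_+\frac T{s\sqrt n}\Big)},\qquad\ell(u)=u+3\log(1+u).$$

The sum $\sum_j\sqrt{n_j}$ is large when many options are hard to tell apart. This lets the rule adapt to $\epsilon$.

> **Algorithm 1: Split-UCB**
>
> **Input:** $K,T$. Set $\lambda=\sqrt{(8\log K)/T}$.
>
> 1. While some arm is unobserved, pull such an arm $z$, record $N_z$, and add $z$ to the set $\mathcal I$ of *centers*. Discard these rewards. Set $W_z(i)=1$ for $z\in\mathcal I$ and $i\in N_z$.
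> 2. In each remaining round $t$, select a center $z$ by the index rule on $\mathcal I$. The sample returned to this rule is $X_t(z)$.
>    - (a) If $z$ has a pending witness $y$, pull $y$, declare $z$ *split*, and end the round. This pull is a *probe*.
>    - (b) If $z$ is not split, let $Q=N_z$. If it is split, select one of its two witnesses by a separate copy of the index rule, and let $Q$ be the half containing that witness. The sample returned to this copy is the witness's reward.
>    - (c) Pull $i_t\in Q$ with probability proportional to $W_z(i_t)$.
>    - (d) If all of $Q$ is observed, multiply $W_z(i)$ by $e^{\lambda X_t(i)}$ for each $i\in Q$. Otherwise take $x=i_t$ and any unobserved $y\in Q$ as the witnesses of $z$, with $y$ pending.

Every sample the algorithm requests is observed, because all arms of $N_z$ are adjacent to $z$ and the halves are cliques. For the same reason, each center is split at most once.

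**Regret Analysis of Split-UCB.**

**Theorem 2.** Split-UCB satisfies $R_T\le C\sqrt{KT}$. For every $\eta\in(0,\frac14]$, it also satisfies

$$R_T\le\mathbb 1\{T\epsilon^2\ge1\}\sqrt{\frac{T\log K}2}+\Big(\frac14+C\eta\Big)\frac{L^2}\epsilon+\frac{CA}{\eta^3}.$$

The proof rests on two lemmas, both proved in Appendix B.

**Lemma 1.** Run the index rule for $T$ selections on $m\le K$ options with $\frac12$-subGaussian samples. Suppose their means $\nu_1>\dots>\nu_m$ lie in $[0,1]$ and are at least $\epsilon$ apart. Let $T_k$ be the number of selections of option $k$, and let $D=\sum_{k\ge2}(\nu_1-\nu_k+2\epsilon)T_k$. Then, for every $\eta\in(0,\frac14]$,

$$\mathbb ED\le C\sqrt{mT}\qquad\text{and}\qquad\mathbb ED\le\Big(\frac14+C\eta\Big)\frac{L^2}\epsilon+\frac{CA}{\eta^3}.$$

**Lemma 2.** Let $z^*$ be the center adjacent to $i^*$. The expected regret in the rounds that select $z^*$ is at most $\min\{2\epsilon T,\ \sqrt{(T\log K)/2}+C\sqrt T\}$.

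*Proof of Theorem 2.* The first stage costs at most $|\mathcal I|\le\min\{K,1+1/\epsilon\}$ and produces an independent dominating set. Condition on this set, and let $\nu_1>\dots>\nu_m$ be the means of the centers. By Proposition 1, $\nu_1=\mu(z^*)$.

A round that selects the $k$-th center costs at most $\nu_1-\nu_k+2\epsilon$. The center is selected before the round's rewards are drawn, so each returned sample is a fresh draw from its distribution. The selections are therefore a prefix of a run as in Lemma 1, and that lemma bounds the regret from $k\ge2$. Now add Lemma 2, using $2\epsilon T\le2\sqrt T$ when $T\epsilon^2<1$. ∎

Combining the two theorems gives our main result.

**Corollary 1.** For all $2\le K\le T$ and $\epsilon\in(0,1]$,

$$c\Psi\le R^*(K,T,\epsilon)\le C\Psi.$$

Moreover, $R^*(K,T,\epsilon)=(1+o(1))\Psi$ as $K\min\{1,T\epsilon^2\}\to\infty$. Both statements hold whether or not the learner knows $\epsilon$ and the graph, and Split-UCB attains both.

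*Proof.* The lower bounds are Theorem 1. In regime I, use $R_T\le C\sqrt{KT}$.

In regime II, $A\le2L/\epsilon=8\Psi/L$. In regime III, $\sqrt T\le C\Psi(\log K)^{-1/2}$, and

$$L/\epsilon\le\big(\sqrt T\,L^2/\epsilon\big)^{1/2}\le C\Psi(\log K)^{-1/4}.$$

So $A\le C\Psi$ in both regimes. By (1), also $A=o(\Psi)$ as $K/q\to\infty$. Apply Theorem 2 with $\eta=\frac14$ for the order, and with $\eta=(A/\Psi)^{1/4}$ for the constant. ∎

## 5 Ballooning Environments

When arms keep arriving and the graph is hidden, an arm that has not been observed may be very poor or may be a new best arm. The learner must therefore revisit poor arms in order to classify the arrivals. We determine what this costs. Throughout this section, $1/T\le\epsilon\le1$ and $T$ exceeds a universal constant.

### 5.1 Split-UCB-BL

Let $O_t(i)$ and $\bar\mu_t(i)$ be the number and the average of all observations of arm $i$ before round $t$. Its upper and lower confidence bounds are $\bar\mu_t(i)\pm\beta(O_t(i))$, where $\beta(n)=\sqrt{(2\log T)/n}$ and $\beta(0)=\infty$.

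> **Algorithm 2: Split-UCB-BL**
>
> **Input:** $T$. Alternate the following two phases.
>
> 1. *Sweep*, starting at round $t_0$. Pull every center and every witness once. While some arm among $a_1,\dots,a_{t_0}$ has not been observed from a center in this sweep, pull it and make it a center. Then declare $a_1,\dots,a_{t_0}$ *registered*.
> 2. If the sweep ended at round $t$ with $m$ centers, play $\lceil\sqrt{mt}\rceil$ *ordinary* rounds as follows.
>    - (a) Select the center $z$ with the largest upper bound.
>    - (b) If $z$ is not split, let $Q$ be the set of registered arms in $N_z$. Otherwise let $Q$ be the set of registered arms in the half whose witness has the larger upper bound.
>    - (c) Pull the arm $x\in Q$ with the largest lower bound. If some $y\in Q$ is unobserved, spend one extra round probing $y$, and split $z$ with witnesses $x,y$.

The centers always form an independent set. In every ordinary round, the learner knows which registered arms are adjacent to each center and witness, so it can compute $Q$.

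If the graph is known, we omit sweeps and probes. Each arm is then registered on arrival, and becomes a center if no center is adjacent to it.

### 5.2 Regret Bounds

**Theorem 3.** For every $\mathcal P$ on $[0,1]$, Split-UCB-BL satisfies

$$R_T\le C\Big(\sqrt{T\log T}+\sqrt{T/\epsilon}+\frac{\log^3T}\epsilon\Big).$$

If the graph is known, the term $\sqrt{T/\epsilon}$ can be omitted.

**Theorem 4.** Every policy that knows the graph has worst-case regret at least $c\min\{T\epsilon,\sqrt{T\log T}\}$. Every policy that does not know the graph has worst-case regret at least $c(\sqrt{T\log T}+\sqrt{T/\epsilon})$.

The proofs are in Appendix B. Together the theorems give the last two rows of Table 1.

**Remark.** At $\epsilon=T^{-1/3}$, the minimax regret has order $\sqrt{T\log T}$ with the graph and order $T^{2/3}$ without it. By Corollary 1, no such separation occurs in the stationary setting.

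## 6 Conclusion

We have determined the minimax regret of graph feedback bandits on similar arms for all $K\le T$ and $\epsilon\in(0,1]$. Outside the ordinary bandit regime, it consists of the cost of finding the best arm within one clique and the cost of ruling out a ladder of dissimilar arms. Split-UCB attains both with their exact leading constants.

The leading constant remains open when $K\min\{1,T\epsilon^2\}$ is bounded, which includes regime I. Our algorithms use the horizon, and our ballooning results do not cover unbounded distributions of means.

## Appendix A: Facts and Lemmas

**Fact 1.** Let $M_n$ be the partial sums of i.i.d. centered $\frac12$-subGaussian variables. For all $B,x>0$,

$$\mathbb P(\exists n\le B:M_n\ge x)\le e^{-2x^2/B},\qquad\mathbb P(\exists n\ge B:M_n\ge nx)\le e^{-2Bx^2}.$$

Both follow from the maximal inequality for the supermartingale $e^{\lambda M_n-n\lambda^2/8}$, with $\lambda=4x/B$ and $\lambda=4x$ respectively.

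**Fact 2** (see Lattimore and Szepesvári, 2020, Chapters 14–15). For every event $E$,
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}.$$
Suppose two instances with independent Bernoulli rewards have the same graph and differ only at an isolated arm $k$, whose means are $p$ and $p'$. Then $\mathrm{KL}(\mathbb P,\mathbb P')=\mathbb E[T_k]\,\mathrm{kl}(p,p')$. If $p$ and $p'$ are within $r<\frac12$ of $\frac12$, then

$$\mathrm{kl}(p,p')=\int_p^{p'}\frac{x-p}{x(1-x)}\,dx\le\frac{2(p-p')^2}{1-4r^2}.$$

In the next two lemmas, $\bar\nu_n$ is the average of the first $n$ terms of an i.i.d. $\frac12$-subGaussian sequence with mean $\nu$.

**Lemma 3.** The variable $Z(s)=\sup_{n\ge1}(\nu-\bar\nu_n-b(n,s))_+$ is nondecreasing in $s>0$, and $\mathbb E[TZ(s)]\le Cs$.

*Proof.* Monotonicity holds because $b(n,s)$ is nonincreasing in $s$. Put $\theta=s/T$, $M_n=n(\nu-\bar\nu_n)$, and $B_j=\theta^{-2}e^{-2\sqrt j}$ for $j\ge1$. By Fact 1, the supremum over $n\ge B_1$ has expectation at most $B_1^{-1/2}=e\theta$.

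For $B_{j+1}\le n<B_j$ we have $nb(n,s)\ge x_j:=\sqrt{B_{j+1}\ell(\sqrt j)/2}$. Integrating the first bound of Fact 1, the supremum over this block has expectation at most

$$\frac1{B_{j+1}}\mathbb E\Big(\max_{n\le B_j}M_n-x_j\Big)_+\le\frac{\sqrt{B_j}}{B_{j+1}}\exp\Big(-\frac{B_{j+1}}{B_j}\ell(\sqrt j)\Big).$$

Now $B_{j+1}/B_j\ge e^{-1/\sqrt j}\ge\max\{1/e,\,1-1/\sqrt j\}$, and $\ell(u)\le4u$. So the right side is at most

$$e^5\theta\, e^{\sqrt j-\ell(\sqrt j)}=e^5\theta(1+\sqrt j)^{-3}.$$

The sum over $j$ is at most $C\theta$. ∎

**Lemma 4.** Let $d,s>0$ and $\eta\in(0,\frac14]$. Let $\kappa$ be the number of $n\ge1$ with $\bar\nu_n-\nu+b(n,s)>(1-\eta)d$. Then

$$d\,\mathbb E\kappa\le f(d):=\frac1d\Big[\Big(\frac12+8\eta\Big)\log_+\frac{Td}s+\frac2{\eta^2}\Big],$$

and $f$ is decreasing.

*Proof.* Each counted $n$ satisfies $\bar\nu_n-\nu>\eta d$ or $b(n,s)>(1-2\eta)d$. The expected number of the first kind is at most $\sum_{n\ge1}e^{-2n\eta^2d^2}\le1/(2\eta^2d^2)$. The second kind requires

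$$n\le\frac1{d^2}\qquad\text{or}\qquad n\le\frac{\ell(\log_+(Td/s))}{2(1-2\eta)^2d^2}.$$

The bound follows from $\ell(u)\le u+3\sqrt u\le(1+\eta)u+\frac9{4\eta}$ and $\frac{1+\eta}{2(1-2\eta)^2}\le\frac12+8\eta$. The function $f$ is decreasing because $2/\eta^2>\frac12+8\eta$. ∎

**Lemma 5.** Let $2\le n\le T$. Let $\mathbb P_0,\dots,\mathbb P_n$ be laws of a table of independent rewards together with an independent random seed. Suppose $\mathbb P_i$ differs from $\mathbb P_0$ only in that the $T$ entries of arm $i$ are Bernoulli$(\frac12+\Delta)$ instead of Bernoulli$(\frac12)$. Let $f_1,\dots,f_n\ge0$ be random variables with $\sum_if_i\le1$, and put $p=\frac1n\sum_i\mathbb E_if_i$.

(a) If $\Delta\le\frac1{100}\sqrt{(\log n)/T}$, then $p\le\frac23$.

(b) If $\Delta^2\le(1-\rho)(\log n)/(2T)$ for a fixed $\rho\in(0,1)$, then $p\to0$ as $n\to\infty$.

*Proof.* We may assume $\Delta\le\frac14$. Let $\Lambda_i=d\mathbb P_i/d\mathbb P_0$. Under $\mathbb P_i$, the variable $\log\Lambda_i$ has mean at most $y=2T\Delta^2/(1-4\Delta^2)$. Its variance is at most $\frac T4\log^2\frac{1+2\Delta}{1-2\Delta}\le8T\Delta^2$. For $x>0$,
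$$\mathbb E_if_i\le\mathbb P_i(\log\Lambda_i>y+x)+e^{y+x}\mathbb E_0f_i.$$
Averaging and applying Chebyshev's inequality gives $p\le8T\Delta^2/x^2+e^{y+x}/n$.

For (a), take $x=\frac14\log n$, which gives $p\le0.02+0.6$. For (b), take $x=\frac\rho2\log n$ and note that $\Delta^2\le(\log n)/n\to0$. ∎

## Appendix B: Detailed Proofs

### B.1 Proof of Lemma 1

Realize the samples of the options as independent i.i.d. sequences, and let $Z_k(\cdot)$ be the variable of Lemma 3 for option $k$. Let $S_t$ be the value of $\sum_j\sqrt{n_j}$ before selection $t$, and let $S=\sum_k\sqrt{T_k}$. Then $S_t\le S\le\sqrt{mT}$.

*Step 1: a pathwise inequality.* We compare with a reference option $r$, where $r=1$, or $r=3$ if $m>3$. Put

$$Y_1=Z_1(S),\qquad Y_3=\min\{Z_2(S),Z_3(S)\}.$$

After the initial selections, the largest index is always at least $\nu_r-Y_r$. For $k>r$ write $d_k=\nu_r-\nu_k\ge(k-r)\epsilon$, and let $D_r=\sum_{k>r}(d_k+2\epsilon)T_k$. Thus $D=D_1$.

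Fix a deterministic $s>0$. Suppose that selection $t$ picks an option $k>r$ that already has $n\ge1$ samples. Since $\ell$ is increasing and 4-Lipschitz,
$$b(n,S_t)\le b(n,s)+e_t,\qquad e_t:=\sqrt{2\log_+(s/S_t)/n}.$$
Therefore

$$d_k\le Y_r+e_t+\bar\nu_{k,n}-\nu_k+b(n,s).\tag{9}$$

At such a selection, $S_{t+1}-S_t\ge1/(3\sqrt n)$ and $S_{t+1}\le2S_t$. Hence

$$\sum_te_t\le3\sqrt2\int_0^{2s}\sqrt{\log(2s/x)}\,dx=3\sqrt{2\pi}\,s\le8s.$$

Each selection of $k>r$ adds $d_k+2\epsilon\le3d_k$ to $D_r$. We sort these selections into four groups.

- The initial selections add at most $3(m-1)$.
- Those with $d_k\le s/T$ add at most $3s$.
- Those with $\eta d_k\le Y_r+e_t$ add at most $3(TY_r+8s)/\eta$.
- By (9), every other selection of $k$ is counted by the variable $\kappa_k$ of Lemma 4, with $d=d_k$.

Consequently

$$D_r\le\frac{3TY_r}\eta+V_r,\qquad V_r:=3(m-1)+\frac{27s}\eta+\sum_{k>r:\,d_k>s/T}(d_k+2\epsilon)\kappa_k.\tag{10}$$

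The variable $V_r$ depends only on the sample sequences of the options $k>r$.

*Step 2: the first bound.* Take $r=1$, $s=\sqrt{mT}$ and $\eta=\frac14$. Since $S\le s$, Lemma 3 gives $\mathbb E[TY_1]\le Cs$. Each term of the sum in (10) has expectation at most $3f(s/T)=96T/s$. Hence $\mathbb ED\le C\sqrt{mT}$.

*Step 3: the expectation of $V_r$.* From now on take $s=\sqrt{qT}=\max\{\sqrt T,1/\epsilon\}\le A$. Then $\max\{\epsilon,s/T\}=q\epsilon$. The sum in (10) has at most $m_0$ terms. Listed in increasing order, their gaps are at least $q\epsilon,(q+1)\epsilon,(q+2)\epsilon,\dots$

Put $a=\frac12+8\eta$, $g=\log(s\epsilon)\ge0$ and $h=ag+2/\eta^2$. Since $Tq=s^2$,

$$f(x\epsilon)=\frac{a\log(x/q)+h}{x\epsilon}\qquad\text{for }x\ge q.$$

Lemma 4 gives $(d_k+2\epsilon)\mathbb E\kappa_k\le(1+2\epsilon/d_k)f(d_k)$, which is decreasing in $d_k$. So the expectation of the sum in (10) is at most

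$$f(q\epsilon)+\int_q^{q+m_0}f(x\epsilon)\,dx+\sum_{j\ge0}\frac{2(a\log(1+j)+h)}{(1+j)^2\epsilon}\le\frac{aL^2/2+ChL}\epsilon.$$

Now use $gL\le\eta L^2+g^2/\eta$, $g^2\le e^g=s\epsilon$ and $m-1\le1/\epsilon$. We obtain

$$\mathbb EV_r\le\Big(\frac14+C\eta\Big)\frac{L^2}\epsilon+\frac{CA}{\eta^2}.\tag{11}$$

*Step 4: bounding $S$ without the best option.* Lemma 3 does not apply directly to $Z_1(S)$, because $S$ depends on the samples of option 1. We construct a variable $\bar S\ge S$ that is independent of those samples and satisfies

$$\mathbb E\bar S\le C\big(A+\sqrt{AL^2/\epsilon}\big).\tag{12}$$

If $m\le3$, take $\bar S=2A$. Otherwise, the options $k\le\lceil q\rceil+2$ contribute at most $\sqrt{4qT}\le2A$ to $S$. For the other options,
$$\sum_k\frac1{\nu_3-\nu_k}\le\frac{1+L}\epsilon\le2A.$$
Apply the Cauchy–Schwarz inequality, and then (10) with $r=3$ and $\eta=\frac14$:

$$S\le2A+\sqrt{2AD_3}\le2A+\sqrt{2AV_3}+\sqrt{24ATY_3}.$$

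Suppose that $S>4A+2\sqrt{2AV_3}$. Then $TY_3\ge S^2/(96A)$. Choose $j\ge0$ with $2^jA<S\le2^{j+1}A$. By monotonicity of $Z_2$ and $Z_3$, the event

$$E_j=\big\{TZ_k(2^{j+1}A)\ge4^jA/96\ \text{ for both }k=2,3\big\}$$

occurs. So in all cases

$$S\le\bar S:=4A+2\sqrt{2AV_3}+\sum_{j\ge0}2^{j+1}A\,\mathbb 1_{E_j}.$$

The variable $\bar S$ does not involve the samples of option 1. Since $Z_2$ and $Z_3$ are independent, Lemma 3 and Markov's inequality give $\mathbb P(E_j)\le C4^{-j}$. Together with (11) at $\eta=\frac14$, this proves (12).

*Step 5: the second bound.* Return to a general $\eta$. Conditioning on $\bar S$ and applying Lemma 3 gives $\mathbb E[TY_1]\le\mathbb E[TZ_1(\bar S)]\le C\,\mathbb E\bar S$. Insert this, (11) and (12) into (10) with $r=1$. The claim follows from

$$\eta^{-1}\sqrt{AL^2/\epsilon}\le\eta L^2/\epsilon+A/\eta^3.\qquad∎$$

### B.2 Proof of Lemma 2

Every arm of $N_{z^*}$ has gap less than $2\epsilon$, which gives the first bound.

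For the second bound, the probe costs at most 1. Conditionally on the history up to the split, the choices between the two witnesses are a prefix of a run as in Lemma 1 with $m=2$. Each choice of the lower half costs at most $2\epsilon$. So these choices cost at most $C\sqrt T$ in expectation.

Let $Q^*$ denote $N_{z^*}$ before the split and the upper half after it. By Proposition 1, $Q^*$ always contains $i^*$. In each remaining round that selects $z^*$, the arm is drawn from the normalized weights $p_t$ on $Q^*$. Whether $t$ is such a round is determined by the past. Their expected regret is therefore the expected sum of $\langle p_t,\Delta\rangle:=\sum_ip_t(i)\Delta_i$ over these rounds. All but at most one of them update the weights. Let $U$ be the set of those that do.

Consider the potential

$$\Phi=\frac1\lambda\log\sum_{i\in Q^*}W_{z^*}(i)-\mu(i^*)\cdot(\text{number of rounds of }U\text{ so far}).$$

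It starts at no more than $(\log K)/\lambda$. It does not increase at the split, and updates of the lower half do not affect it.

The event $\{t\in U\}$ is determined by the past and by $i_t$, and these are independent of $X_t$. Conditioning on them and using Jensen's inequality, the expected increment in a round of $U$ is at most

$$\frac1\lambda\log\sum_ip_t(i)e^{\lambda^2/8-\lambda\Delta_i}\le\frac\lambda8-\frac{\langle p_t,\Delta\rangle}{1+\lambda}.$$

Here we used $e^{-\lambda x}\le1-\lambda x/(1+\lambda)$ for $x\in[0,1]$.

The final value of $\Phi$ is at least $\sum_{t\in U}(X_t(i^*)-\mu(i^*))$, which has mean zero. Therefore

$$\mathbb E\sum_{t\in U}\langle p_t,\Delta\rangle\le(1+\lambda)\Big(\frac{\log K}\lambda+\frac{\lambda T}8\Big)=\sqrt{\frac{T\log K}2}+2\log K.$$

Since $\log K\le\sqrt T$, the lemma follows. ∎

### B.3 Proof of Theorem 3

There are at most $\bar m=2/\epsilon$ centers. For the analysis only, break ties between means by independent uniform labels. Let $\sigma_t$ be the age of $i_t^*$ at round $t$, with the newest arm having age 1. By exchangeability, $\sigma_t$ is uniform on $\{1,\dots,t\}$.

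Call a maximal interval on which $i_t^*$ is constant a *period*. The expected number of periods is $\sum_{t\le T}1/t\le1+\log T$.

*Sweeps and probes.* A sweep that ends at round $t$ with $m$ centers lasts at most $3m$ rounds, and $m\le t$. The ordinary rounds that follow increase the square root of the elapsed time by at least

$$\sqrt{t+\sqrt{mt}}-\sqrt t\ge\sqrt m/3.$$

So the values $\sqrt m$ sum to at most $3\sqrt T$ over all sweeps but the last. Sweeps and probes therefore take at most $9\sqrt{\bar mT}+4\bar m$ rounds.

*Ordinary rounds with $i_t^*$ unregistered.* At an ordinary round $t$, the latest sweep began at most $5\bar m+\sqrt{\bar mt}$ rounds earlier. If $i_t^*$ is unregistered, then $\sigma_t$ is at most this number. The expected number of such rounds is thus at most

$$\sum_{t\le T}\frac{5\bar m+\sqrt{\bar mt}}t\le C\big(\bar m\log T+\sqrt{\bar mT}\big).$$

If the graph is known, neither of these first two kinds of round occurs.

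*The other ordinary rounds.* By a union bound over arms and sample sizes, all confidence bounds are valid with probability at least $1-2/T^2$. The failure event contributes at most $2/T$ to the regret, so assume they are valid.

Fix a period, with best arm $i^*$. Once $i^*$ is registered, it is adjacent to a center $z^*$. By Proposition 1, $z^*$ is the best center for the rest of the period.

Consider a center $z$ with $d=\mu(z^*)-\mu(z)>0$. It can be selected only while $2\beta(O_t(z))\ge d$, and each selection observes it. So it is selected at most $1+8(\log T)/d^2$ times, at a cost of at most $3d$ each. The sorted values of $d$ are at least $\epsilon,2\epsilon,\dots$, so these rounds cost at most $C(\log T)^2/\epsilon$. In the same way, selections of the lower half of $z^*$ cost at most $2\epsilon(1+8(\log T)/\epsilon^2)$. Summed over periods, these costs have expectation at most $C(\log T)^3/\epsilon$.

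In every remaining round, $z^*$ is selected and $i^*\in Q$. The lower confidence rule then loses at most $2\beta(O_t(i^*))$. Each such round observes $i^*$, except possibly the one that splits $z^*$. In a period of length $n$, these rounds therefore cost at most $2+2\sum_{j\le n}\beta(j)$. During that period $\sigma_t$ runs through $1,\dots,n$. Their expected total cost is thus at most

$$2(1+\log T)+2\sum_{t\le T}\mathbb E\beta(\sigma_t)\le C\sqrt{T\log T},$$

because $\mathbb E\sigma_t^{-1/2}\le2/\sqrt t$. Adding the contributions proves both claims. ∎

### B.4 Proof of Theorem 4

Let $R$ be the worst-case regret of the policy, and let $n=\lfloor T/2\rfloor$. We use the following observation twice. If each arm is independently special with probability $1/T$, then a given arm is the only special one with probability at least $1/(eT)$.

*With the graph.* Let $\Delta=\frac1{100}\min\{\epsilon,\sqrt{(\log n)/T}\}$. Use independent Bernoulli rewards, with mean $\frac12+\Delta$ for special arms and $\frac12$ for the others. The graph is complete, so it carries no information.

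For $i\le n$, let $f_i$ be the fraction of the last $n$ rounds in which $a_i$ is pulled. Let $\mathbb P_i$ be the law given that $a_i$ is the only special arm. Lemma 5(a) gives

$$R\ge\frac1{eT}\sum_{i\le n}n\Delta\,\mathbb E_i[1-f_i]\ge\frac{n^2\Delta}{3eT}\ge c\min\{T\epsilon,\sqrt{T\log T}\}.\tag{13}$$

*Without the graph.* If $T\epsilon<\sqrt{T\log T}$, then $1/\epsilon\ge\log T$ for large $T$. In view of (13), it therefore suffices to prove $R\ge c\sqrt{T/\epsilon}$. For $\epsilon>\frac13$ this follows from (13), so assume $\epsilon\le\frac13$.

Let $m=\lceil1/(3\epsilon)\rceil\le T$ and $\tau=\lfloor\sqrt{mT}/2\rfloor$. Let $\mathcal P_0$ put mass $\frac12$ on $\frac23$, and mass $\frac1{2m}$ on each of the *low* values $0,\epsilon,\dots,(m-1)\epsilon$. Let $\mathcal P_1$ give the value 1 with probability $1/T$, and otherwise a draw from $\mathcal P_0$. Rewards equal their means. Under both distributions, two arms are adjacent only if their means are equal.

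Run the policy under $\mathcal P_0$. Once an arm of mean $\frac23$ has arrived, each pull of a low arm costs at least $\frac13$. The expected number of earlier rounds is at most 1. So the expected number of pulls of low arms is at most $3R+1$.

Call an index $s\le n$ *sparse* if $a_s$ is low and at most $2\tau/m$ other arms of the same mean arrive during $(s-\tau,s+\tau)$. By Markov's inequality, each $s$ is sparse with probability at least $\frac14$. Call $s$ *missed* if no arm of mean $\mu(a_s)$ is pulled in rounds $s,\dots,s+\tau-1$.

A pull at round $t$ can prevent only indices in $(t-\tau,t]$ with the same mean from being missed. At most $1+2\tau/m\le2\sqrt{T/m}$ of these are sparse. Hence

$$\sum_{s\le n}\mathbb P(s\text{ is missed})\ge\frac n4-2\sqrt{T/m}\,(3R+1).$$

If the right side is less than $n/8$, then $R\ge c\sqrt{mT}$ for large $T$, and we are done. So suppose it is at least $n/8$.

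Change $\mu(a_s)$ to 1, keeping the other means and the policy's random seed. If $s$ was missed, the policy's observations through round $s+\tau-1$ are unchanged. It therefore does not pull $a_s$ in those rounds, and loses at least $\tau/3$. The modified means have the law of an i.i.d. sequence from $\mathcal P_1$, conditioned on $a_s$ being the only arm of mean 1. These conditioning events are disjoint, so the regret under $\mathcal P_1$ is at least

$$\frac1{eT}\cdot\frac n8\cdot\frac\tau3\ge c\sqrt{mT}.$$

Since $m\ge1/(3\epsilon)$, both cases give $R\ge c\sqrt{T/\epsilon}$. ∎
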